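\documentclass[aps,prl,reprint,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\Rbar}{\overline{\mathcal R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{Exact Exponent and Trace Bound for Detecting Nonequilibrium in Partially Observed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A finite Markov network with generator $Q$ is seen through an arbitrary coarse readout, in snapshots at least $\tau$ apart. Either no experiment on the readout can exclude hidden equilibrium, even with continuous monitoring, or one trajectory excludes it at every $\tau$. In the second case the optimal number of snapshots, in the limit of a small tolerance on the rates, has exponential rate $2\gamma_*$. Here $\gamma_*$ is the total damping up to which equilibrium models can reproduce the multi-time correlations. It never exceeds $|\tr Q|$, and binary readouts show that this bound is asymptotically sharp. The test needs no observable current and no assumption on the size or mixing time of the models it rejects.
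\end{abstract}
\maketitle

An ion channel with many conformations reports only whether it is open. A labeled motor protein reports one of a few colors. Such measurements lose information twice: they merge states, and they need time between readings. Can the second loss erase evidence of nonequilibrium that survived the first? If not, how long must the record be? We answer both questions for every finite network and every way of merging its states. If continuous monitoring of the readout can exclude equilibrium, so can arbitrarily slow snapshots. Their number is exponential in the minimum gap, and we identify the rate and prove that it is at most twice the sum of the exit rates.

Following the slowest current does not give this rate. A coarse record can be symmetric under time reversal and still have no equilibrium explanation, and the first evidence may lie in a correlation of high order. The competing equilibrium model may have any number of hidden states, mix arbitrarily slowly, and be tuned to the gap. Three results overcome these obstacles. Every bounded linear inequality for equilibrium averages holds along a single trajectory, up to a Gaussian error. Tuning the model to the gap does not improve the exponent of its fit. Finally, a model that matches the correlations beyond total damping $|\tr Q|$ matches them exactly.

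Coarse records reveal nonequilibrium through asymmetric correlations \cite{Steinberg,QianElson,RoldanParrondo,Cheng} and through waiting times \cite{Tu,Martinez,SkinnerDunkel,Realizability}. Limited time resolution has been studied for reconstruction and entropy estimation \cite{Bauer,Fritz}. The closest work is that of Aznagulov \cite{Source}, who posed the testing problem used here. For a fully observed normal generator he found the cost $e^{2\gamma_{\rm irr}\tau}$ up to constants, with $\gamma_{\rm irr}$ the least damping of a nonreal eigenvalue. His test counts currents, and his rate requires full observation. The contributions here are the dichotomy, the exponent and the trace bound under partial observation, and a test that can use any equilibrium inequality.

\emph{Readout and null class.---}Let $Q$ be an irreducible generator on $n$ states with stationary law $\pi$. Put $\Pi=\one\pi$ and $L=-Q$. The real part of an eigenvalue of $L$ is its \emph{damping}. A readout $h$ maps the states onto an alphabet of at least two labels, and $E_a$ multiplies by the indicator of $h=a$. Define
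\begin{equation}
 \Phi_Q(a;f)=\pi E_{a_0}f_1(L)E_{a_1}\cdots f_k(L)E_{a_k}\one .
 \label{eq:phi}
\end{equation}
A \emph{word} $w=(a_0,t_1,a_1,\dots,t_k,a_k)$ lists labels and the gaps between them. Its probability $p_Q(w)$ is Eq.~\eqref{eq:phi} with $f_j(z)=e^{-t_jz}$.

Experiments are as in Ref.~\cite{Source}, but record only labels. The process is stationary. The observer uses past data and private randomness to choose each gap, which must be at least $\tau$, and to decide when to stop. The number of gaps used is $N$. The null class $\R$ consists of all stationary finite reversible chains with deterministic labels. We allow reducible chains, so $\R$ is closed under mixtures.

Consider tests that reject each member of $\R$ with probability at most $\alpha$, and reject with probability at least $1-\alpha$ under every generator $Q'$ on the same states with $\|Q'-Q\|\le\rho$. Let $N_*^\rho$ be the infimum of $\sup_{Q'}\E_{Q'}N$ over these tests. This is the usual local minimax formulation \cite{Hajek}. The instance-wise cost of Ref.~\cite{Source} is $N_*=N_*^0$.

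We also need limits of null models. For $R\in\R$, the $E_a$ are orthogonal projections and $L_R=-R$ is self-adjoint and nonnegative. Thus $\Phi_R$ is a state on the universal unital $C^*$-algebra generated by projections $E_a$ summing to $I$ and a copy of $C[0,\infty]$. This algebra is separable, so the weak-$*$ closure $\Rbar$ is compact and metrizable. Concretely, every sequence of models has a subsequence along which $\Phi$ converges for all $f_j\in C[0,\infty]$. By the Gelfand--Naimark--Segal construction, each $R\in\Rbar$ has the form
\[
 \Phi_R(a;f)=\langle\Omega,E_{a_0}f_1(L_R)\cdots f_k(L_R)E_{a_k}\Omega\rangle .
\]
Here $\Omega$ is a unit vector with $L_R\Omega=0$, and $L_R$ is given by a spectral measure on $[0,\infty]$.

A test valid on $\R$ is valid on $\Rbar$. Indeed, given the private randomness, the probability of rejecting within $j$ steps is a finite sum of word probabilities. Apply dominated convergence and then let $j\to\infty$.

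\emph{The law for hidden networks.---}For finite $R$, the difference $p_Q-p_R$ is a sum of terms $\prod_jt_j^{m_j}e^{-z_jt_j}$. The \emph{contact order} $\Gamma(Q,R)$ is the least total damping $\sum_j\re z_j$ of a term with nonzero coefficient, over all $k$ and all labels.

The following equivalent definition applies to every $R\in\Rbar$. A \emph{filter of level} $s>0$ is a function that is continuous on $[0,\infty]$, holomorphic near $\operatorname{spec}L$, and zero wherever $\re z>s$. Then $\Gamma(Q,R)$ is the supremum of the $\gamma\ge0$ such that $\Phi_Q(a;f)=\Phi_R(a;f)$ for all $k\ge0$, all labels, and all filters with $\sum_js_j<\gamma$. Set
\begin{equation}
 \gamma_*=\sup_{R\in\Rbar}\Gamma(Q,R),\qquad \Theta=|\tr Q| ,
 \label{eq:gamma}
\end{equation}
and let $\gamma_1$ be the least nonzero damping.

\textbf{Theorem.} \emph{For every $Q$ and $h$, exactly one of the following holds.}

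(A) \emph{$\gamma_*=\infty$. Every test that rejects each member of $\R$ with probability at most $\alpha$ also rejects under $Q$ with probability at most $\alpha$, even if it monitors the readout continuously.}

(B) \emph{$N_*$ is finite for every $\tau$, and}
\begin{equation}
 \gamma_1\le\gamma_*\le\Theta .
 \label{eq:ceiling}
\end{equation}
\emph{For each $\epsilon>0$, all sufficiently small $\rho>0$, all sufficiently large $\tau$ and all $0<\alpha\le1/4$,}
\begin{equation}
 e^{2\gamma_*\tau}\le\frac{N_*^\rho}{\log(1/\alpha)}\le e^{2(\gamma_*+\epsilon)\tau}.
 \label{eq:main}
\end{equation}

The upper bound also applies to $N_*\le N_*^\rho$. Since $\det e^{\tau Q}=e^{-\Theta\tau}$, every detectable network obeys
\begin{equation}
 N_*\le(\det e^{\tau Q})^{-2-o(1)}\log(1/\alpha),
 \label{eq:det}
\end{equation}
whatever the readout.

The tolerance can usually be dropped from the lower bound as well. We prove that $\liminf\tau^{-1}\log N_*\ge2\gamma_1$ always, and that
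\begin{equation}
 \lim_{\tau\to\infty}\tau^{-1}\log N_*=2\gamma_*
 \label{eq:instance}
\end{equation}
in two situations. (i) It holds whenever finite irreducible models approach the supremum in Eq.~\eqref{eq:gamma}. (ii) For every $Q$, it holds for the network
\[
 Q_\eta=Q+\eta(\Pi-I)
\]
at all but countably many reset rates $\eta>0$.

Individual amplitudes bound $\gamma_*$ from above. Let $P_z$ be the Riesz projector of an eigenvalue $z$ of $L$, and $N_z=(L-z)P_z$. Call $A=N_z^jP_z$, $j\ge0$, a \emph{mode at} $z$. If $j=0$, let $\hat A=\hat P_z$ be the spectral projection of $L_R$ on $\{z\}$, which vanishes for nonreal $z$. If $j>0$, let $\hat A=0$. Take uniformly bounded filters equal to $(\zeta-z)^j$ near $z$, with supports shrinking to $z$. They give $A$ at $L$ and converge strongly to $\hat A$ at $L_R$. Hence
\begin{multline}
 \pi E_{a_0}A_1E_{a_1}\cdots A_kE_{a_k}\one\\
 =\langle\Omega,E_{a_0}\hat A_1E_{a_1}\cdots\hat A_kE_{a_k}\Omega\rangle
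 \label{eq:modes}
\end{multline}
whenever the total damping is less than $\Gamma(Q,R)$. In particular, a nonzero amplitude containing a nonreal mode bounds $\gamma_*$ by its total damping.

For a fully observed normal $Q$ this gives $\gamma_*\le\gamma_{\rm irr}$. The symmetrization $S=(Q+Q^\dagger)/2$, with $Q^\dagger$ the adjoint in $L^2(\pi)$, attains equality. This recovers the exponent of Ref.~\cite{Source}. In general, the model $\gamma_1(\Pi-I)$ has contact order at least $\gamma_1$, which proves the left half of Eq.~\eqref{eq:ceiling}.

Below, constants never depend on $\tau$, $\alpha$ or the schedule.

\emph{A lower bound for every schedule.---}Fix $R\in\Rbar$ and $0<\gamma<\Gamma(Q,R)$. We first show that words with $k$ gaps, all at least $\tau$, satisfy
\begin{equation}
 |p_Q(w)-p_R(w)|\le C_ke^{-\gamma\tau}.
 \label{eq:close}
\end{equation}
Choose $\beta>0$ with $\gamma+2k\beta<\Gamma(Q,R)$, and put $l_i=(i-1)\beta$. Take a continuous partition of unity $\psi_0,\dots,\psi_I$ on $[0,\infty]$, constant near each damping. For $i<I$ let $\psi_i$ be supported in $(l_i,l_i+2\beta)$, and let $\psi_I$ be supported in $(l_I,\infty]$ with $l_I\ge\gamma$. Insert $\sum_i\psi_i(\re z)$ at each gap, and write $l_i^+=\max(l_i,0)$.

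A term with $\sum_jl^+_{i_j}<\gamma$ consists of filters of total level below $\Gamma(Q,R)$, so it cancels between the two models. Every other term is at most $C\exp(-\sum_jl^+_{i_j}t_j)\le Ce^{-\gamma\tau}$ in each model. For $R$ this is the spectral theorem. For $Q$, the strict inequalities $\re z>l_i$ absorb the Jordan factors, and the eigenvalue $0$ is simple. This proves Eq.~\eqref{eq:close}.

To pass from short words to a whole record, define $b(w)$ by replacing each $e^{-tL}$ in $p(w)$ with $e^{-tL}-\Pi$. These are Boolean cumulants \cite{Speicher}. Splitting at the last factor $\Pi$ gives
\begin{equation}
 p(w_{0:j})=\sum_{k=0}^jp(w_{0:j-k-1})\,b(w_{j-k:j}),
 \label{eq:renewal}
\end{equation}
where $w_{i:j}$ runs from $a_i$ to $a_j$ and the empty word has probability $1$. Thus $p$ and $b$ are polynomials in each other's values on subwords. It follows that $b_R$ is defined on $\Rbar$, that $|b_R|\le1$, and that Eq.~\eqref{eq:close} also holds for $b$. The two models agree at $k=0$.

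Suppose in addition that, for some $g>0$, both models satisfy
\begin{equation}
 |b(w)|\le e^{-g\sum_jt_j}.
 \label{eq:cluster}
\end{equation}
Every finite irreducible chain does, with $g$ the spectral gap of its symmetrization. Let $\epsilon_k$ be the supremum of $|b_Q-b_R|$ over words with $k$ gaps, all at least $\tau$. Let $2\mu$ be the smallest label probability. Use Eq.~\eqref{eq:close} for $k\le2\gamma/g$, and $\epsilon_k\le2e^{-\gamma\tau-gk\tau/2}$ for larger $k$. For large $\tau$ this gives $\sum_k\epsilon_k\mu^{-k}\le Ce^{-\gamma\tau}$.

By Eq.~\eqref{eq:renewal}, the conditional probabilities $q_j=p(w_{0:j})/p(w_{0:j-1})$ obey
\[
 q_j=b(a_j)+\sum_{k=1}^j\frac{b(w_{j-k:j})}{q_{j-k}\cdots q_{j-1}} .
\]
For large $\tau$ we have $\sum_{k\ge1}(e^{-g\tau}/\mu)^k\le\mu$, so $q_j\ge\mu$ in both models by induction. Their differences $d_j=|q_j^Q-q_j^R|$ then satisfy
\[
 d_j\le Ce^{-\gamma\tau}+\max_{i<j}d_i\sum_{k\ge1}ke^{-gk\tau}\mu^{-k-1}.
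\]
The last sum is at most $1/2$ for large $\tau$. Hence $d_j\le2Ce^{-\gamma\tau}$ after every history, and each new snapshot contributes at most $C'e^{-2\gamma\tau}$ to the relative entropy.

We conclude with the standard change of measure \cite{Kaufmann,Source}. The timing rule is the same under both models, so the chain rule bounds the relative entropy of the stopped record by $C'e^{-2\gamma\tau}\E_QN$. By data processing it is at least $(1-2\alpha)\log[(1-\alpha)/\alpha]\ge\frac14\log(1/\alpha)$. Therefore
\begin{equation}
 N_*\ge c\,e^{2\gamma\tau}\log(1/\alpha).
 \label{eq:lower}
\end{equation}
This gives the lower bound in (i) and, with $R=\gamma_1(\Pi-I)$, the general bound $2\gamma_1$.

An arbitrary $R\in\Rbar$ need not satisfy Eq.~\eqref{eq:cluster}, but resetting enforces it. Resetting at rate $\eta$ preserves reversibility and multiplies $b(w)$ by $e^{-\eta\sum_jt_j}$. By continuity it defines a model $R_\eta\in\Rbar$. The pair $Q_\eta,R_\eta$ satisfies Eq.~\eqref{eq:cluster} with $g=\eta$, and their cumulants differ by at most $C_ke^{-(\gamma+\eta)\tau}$. The same proof thus gives
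\begin{equation}
 N_*(Q_\eta)\ge c\,e^{2(\gamma+\eta)\tau}\log(1/\alpha)
 \label{eq:reset}
\end{equation}
for every $0<\gamma<\gamma_*(Q)$ and large $\tau$. If $\gamma_*$ is finite, choose $\eta$ with $\|Q_\eta-Q\|\le\rho$ and then $\gamma>\gamma_*-\eta$. The lower half of Eq.~\eqref{eq:main} follows.

\emph{Every equilibrium inequality is a test.---}Let $W$ be any function of the observed path on $[0,D]$ with $|W|\le1$. Put $m=\sup_{R\in\R}\E_RW$, and let $\overline W$ be the average of $W$ over $M$ consecutive blocks of duration $D$. Then every $R\in\R$ satisfies
\begin{equation}
 \Pr\nolimits_R(\overline W\ge m+x)\le e^{-Mx^2/116},\qquad x>0.
 \label{eq:hoeffding}
\end{equation}
The average need not be close to its own mean, because $R$ may stay in one region for the whole experiment. The point is that it then behaves like another equilibrium model. The proof uses a tilted operator, as in Refs.~\cite{Lezaud,BakewellSmith,Source}, and the Donsker--Varadhan change of measure \cite{DV}.

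By conditioning on a communicating class, we may take $R$ irreducible. In this proof $\pi$ is its stationary law, $X_t$ its state, and norms are those of $L^2(\pi)$. Let $T=e^{DR}$ and, for $0\le\theta\le1/2$,
\[
 T_\theta f(y)=\E_y[e^{\theta(W-m)}f(X_D)] .
\]
Then $\E e^{\theta M(\overline W-m)}\le\|T_\theta\|^M$. The norm equals $\langle f,T_\theta f'\rangle$ for some nonnegative unit vectors $f,f'$. Put $\xi=1-\langle f,Tf'\rangle\in[0,1]$, so that $\E[f(X_0)-f'(X_D)]^2=2\xi$. Use $|W-m|\le2$, the bound $e^u\le1+u+u^2$ for $|u|\le1$, and Cauchy--Schwarz to get
\begin{multline}
 \|T_\theta\|\le1-\xi+4\theta^2+2\theta\sqrt{2\xi}\\
 +\theta\,\E[f(X_0)^2(W-m)].
 \label{eq:tilt}
\end{multline}
We claim that the last expectation is at most $5\sqrt{2\xi}$.

Let $g=Tf>0$. Self-adjointness gives $\|g\|\ge1-\xi$, so $1-\|g\|^2\le2\xi$. For $u\ge0$, both $(1-e^{-u})^2$ and $2ue^{-2u}$ are at most $1-e^{-2u}$. The spectral theorem therefore yields
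\[
 \|f-g\|^2\le2\xi,\qquad D\langle g,L_Rg\rangle\le\xi .
\]
Replacing $f^2$ by $g^2$ changes the expectation by at most $2\|f-g\|\,\|f+g\|\le4\sqrt{2\xi}$.

The chain with rates $R(y,y')g(y')/g(y)$ is reversible for $\nu=g^2\pi/\|g\|^2$, so its stationary mean of $W$ is at most $m$. Its relative entropy on $[0,D]$ with respect to $R$, both started from $\nu$, is
\[
 D\sum_{y\ne y'}\nu(y)R(y,y')(r\log r-r+1)
 =\frac{D\langle g,L_Rg\rangle}{\|g\|^2},
\]
where $r=g(y')/g(y)$. The logarithmic terms cancel in pairs by detailed balance. Pinsker's inequality now gives $\E[g(X_0)^2(W-m)]\le\|g\|\sqrt{2\xi}\le\sqrt{2\xi}$, which proves the claim.

Maximizing over $\xi$,
\[
 \|T_\theta\|\le1-\xi+7\theta\sqrt{2\xi}+4\theta^2\le e^{29\theta^2}.
\]
For $x\le2$, Chernoff's bound with $\theta=x/58$ gives Eq.~\eqref{eq:hoeffding}. For $x>2$ the event is empty.

The same inequality holds, with $m=\E W$, for any stationary chain with $\|T-\Pi\|\le1/2$, reversible or not. Equation~\eqref{eq:tilt} is unchanged, and we take $g=\Pi f$. Then $\E[g^2(W-m)]=0$ and
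\[
 (1-\xi)^2\le\|T^\dagger f\|^2\le1-\tfrac34\|f-g\|^2 .
\]
So $4\|f-g\|\le5\sqrt{2\xi}$, and the claim holds again.

\emph{Separation from all equilibrium models.---}Fix $\Delta>0$ with $\Delta|\operatorname{Im}z|<\pi/2$ on $\operatorname{spec}L$. A \emph{grid word} has all its gaps in $\{\tau,\tau+\Delta,\dots,\tau+2n\Delta\}$. We show that for each $\gamma>\gamma_*$ there is an integer $K$ such that
\begin{equation}
 \max_w|p_{Q'}(w)-p_R(w)|>e^{-\gamma\tau}
 \label{eq:separation}
\end{equation}
whenever $\tau\ge K$, $\|Q'-Q\|\le1/K$ and $R\in\R$. The maximum is over grid words with at most $K$ gaps. The key is reflection positivity \cite{OS}: in equilibrium, a word followed by its mirror image measures a squared norm.

Suppose that Eq.~\eqref{eq:separation} fails for every $K$, at $\tau_K$, $Q_K$ and $R_K$. Along a subsequence, $R_K\to R\in\Rbar$. It suffices to prove $\Gamma(Q,R)\ge\gamma$, which is a contradiction. Write $\tau=\tau_K$, $L_K=-Q_K$ and
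\[
 \chi(x)=\det(x-e^{-\Delta L_K}),\quad v(z)=e^{-\tau z/2}\chi(e^{-\Delta z}).
\]
The function $v$ is real on $[0,\infty]$, and $v(L_K)=0$ by the Cayley--Hamilton theorem. Its square is a combination of the exponentials $e^{-tz}$, with $t$ in the grid and bounded coefficients.

Let $f$ be a filter of level $s$. The function $F=e^{\tau(z-s)}f(z)$ is bounded uniformly in $K$ on $[0,\infty]$ and on a fixed neighborhood of $\operatorname{spec}L$. By the choice of $\Delta$, we may regard it as a function of $x=e^{-\Delta z}$. Hermite interpolation at the roots of $\chi^2$ gives $F=q+\chi^2g$, with $q$ a polynomial of degree less than $2n$.

The coefficients of $q$, and the supremum of $|g|$ on $[0,1]$, are bounded uniformly in $K$. To see this, integrate over fixed small circles around $\operatorname{spec}e^{-\Delta L}$:
\[
 q(x)=\frac1{2\pi i}\oint F(y)\,
 \frac{\chi(y)^2-\chi(x)^2}{\chi(y)^2(y-x)}\,dy .
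\]
Within half the radius of each center, $g(x)$ is the Cauchy integral of $F/\chi^2$. Elsewhere on $[0,1]$, $|\chi|$ is bounded below for large $K$. We have obtained
\begin{equation}
 e^{-s\tau}f=\tilde f+v\,g\,v ,
 \label{eq:split}
\end{equation}
where $\tilde f=e^{-\tau z}q(e^{-\Delta z})$ is a bounded combination of grid exponentials.

Now fix labels and filters $f_1,\dots,f_k$, and take $K\ge2k$. In the model $R_K$, let $\psi$ be a vector obtained from $\one$ by alternately applying label projections and fewer than $k$ of the operators $\tilde f_j(L_{R_K})$ or their adjoints. Let the first and last factors be projections. By self-adjointness, $\|v(L_{R_K})\psi\|^2$ is a bounded combination of probabilities of grid words with fewer than $2k$ gaps. The same combination vanishes for $Q_K$, since it contains $v(L_K)^2$. Hence
\begin{equation}
 \|v(L_{R_K})\psi\|^2\le Ce^{-\gamma\tau}.
 \label{eq:leak}
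\end{equation}

Insert Eq.~\eqref{eq:split} at every gap. The term containing only the $\tilde f_j$ agrees between the two models to within $Ce^{-\gamma\tau}$. Every other term vanishes for $Q_K$. For $R_K$, cut such a term at its first and last factors $v$. It becomes $\langle v\psi',Bv\psi\rangle$ with $\|B\|\le C$, and is at most $Ce^{-\gamma\tau}$ by Eq.~\eqref{eq:leak}. Therefore
\[
 |\Phi_{Q_K}(a;f)-\Phi_{R_K}(a;f)|\le Ce^{(\sum_js_j-\gamma)\tau_K}.
\]
If $\sum_js_j<\gamma$, the limit gives $\Phi_Q(a;f)=\Phi_R(a;f)$. Thus $\Gamma(Q,R)\ge\gamma$, as required.

\emph{Reaching the exponent.---}Assume $\gamma_*<\infty$. Take $\gamma=\gamma_*+\epsilon/2$, the corresponding $K$, and $\delta=e^{-\gamma\tau}$. A block of the experiment runs through all sequences of at most $K$ grid gaps, one after another. Its number of gaps is independent of $\tau$, as is the number $J$ of words it can show. For each such word, let $Y_w$ indicate that the corresponding segment shows its labels.

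Let $\mathcal C\subset[0,1]^J$ be the closure of the convex set of vectors $(p_R(w))_w$, $R\in\R$. Record $M$ consecutive blocks of one trajectory, and reject equilibrium if
\begin{equation}
 \operatorname{dist}_\infty(\overline Y,\mathcal C)>\delta/2 .
 \label{eq:test}
\end{equation}

By duality, the distance is the maximum over $\|u\|_1\le1$ of $u\cdot\overline Y-\max_{p\in\mathcal C}u\cdot p$. This expression is $1$-Lipschitz in $u$, and the unit ball has a $\delta/4$-net of at most $(1+8/\delta)^J$ points. Apply Eq.~\eqref{eq:hoeffding} to $W=u\cdot Y$ at each point of the net. The false-positive probability is at most
\[
 (1+8/\delta)^Je^{-M\delta^2/1856}.
\]

For small $\rho$ and large $\tau$, every $Q'$ in the ball satisfies $\|T-\Pi\|\le1/2$ over one block. By Eq.~\eqref{eq:separation}, acceptance under $Q'$ requires $|\overline Y_w-p_{Q'}(w)|\ge\delta/2$ for some $w$. This has probability at most $2Je^{-M\delta^2/464}$. Both errors are therefore at most $\alpha$ with $M\le C\tau e^{2\gamma\tau}\log(1/\alpha)$.

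This proves the upper half of Eq.~\eqref{eq:main} and completes (i). A schedule admissible for a large $\tau$ is admissible for a smaller one, so $N_*$ is finite at every resolution.

For (ii), let $0\le\eta'<\eta$. The network $Q_\eta$ is a reset of $Q_{\eta'}$. By Eq.~\eqref{eq:reset} and the upper bound, all limit points of $(2\tau)^{-1}\log N_*(Q_\eta)$ lie between $\gamma_*(Q_{\eta'})$ and $\gamma_*(Q_\eta)$. Hence $\eta\mapsto\gamma_*(Q_\eta)$ is nondecreasing, with values in $(0,\infty]$. Equation~\eqref{eq:instance} holds wherever this function is left continuous, and a monotone function has only countably many jumps.

\emph{The trace bound.---}We now prove that
\begin{equation}
 \Gamma(Q,R)>\Theta\quad\Longrightarrow\quad p_R=p_Q .
 \label{eq:rigid}
\end{equation}
The argument is a damping-weighted relative of flat extension for moment matrices \cite{CurtoFialkow} and of the equivalence theory of aggregated chains \cite{Kienker}.

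A \emph{path} $u=(a_1,A_1,\dots,a_k,A_k)$ alternates labels and modes. Its cost $|u|$ is its total damping. It \emph{ends at} the eigenvalue of $A_k$, and the empty path ends at $0$. Put
\begin{align*}
 v_u&=A_kE_{a_k}\cdots A_1E_{a_1}\one,\\
 \ell_u&=\pi E_{a_1}A_1\cdots E_{a_k}A_k,\\
 \phi_u&=\hat A_kE_{a_k}\cdots\hat A_1E_{a_1}\Omega .
\end{align*}
The $v_u$ span the smallest subspace $V\subset\mathbb C^n$ that contains $\one$ and is invariant under $L$ and all $E_a$. Its dimension $d$ is at least $2$. Let $F_c$ be the span of the $v_u$ with $|u|\le c$. It is $L$-invariant, and $P_zF_c$ is spanned by those among them that end at $z$.

Choose paths $u_1,\dots,u_d$ greedily, with costs $0=c_1\le\dots\le c_d$, so that the $v_{u_i}$ with $c_i\le c$ form a basis of $F_c$ for every $c$. Let $s_i$ be the damping at which $u_i$ ends. The basis consists of generalized eigenvectors, so $\sum_is_i\le\Theta$. The essential estimate is
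\begin{equation}
 c_{d-1}+c_d\le\Theta .
 \label{eq:two}
\end{equation}

To prove it, fix $0\le c<c_d$. The space $G_c=\sum_aE_aF_c$ contains $F_c$ and is invariant under all $E_a$. The inclusion is strict, since otherwise $F_c$ would equal $V$. In turn, $G_c$ lies in the $L$-invariant space
\[
 U_c=\sum_zP_zF_{c+\re z},
\]
which is spanned by the basis vectors with $c_i-s_i\le c$. Thus $\dim U_c-\dim F_c$ counts the intervals $[c_i-s_i,c_i)$ that contain $c$, and this number is at least one. If it is exactly one, then $U_c=G_c$ is invariant under $L$ and all $E_a$. It then equals $V$, so $c\ge c_{d-1}$. The intervals therefore cover $[0,c_{d-1})$ twice and $[c_{d-1},c_d)$ once. Their total length is $\sum_is_i$, which proves Eq.~\eqref{eq:two}.

Call a path \emph{short} if its cost is at most $c_{d-1}$, and write $F=F_{c_{d-1}}$. Then $\dim V/F\le1$ and $\sum_aE_aF=V$. For short $u,u'$, Eqs.~\eqref{eq:modes} and \eqref{eq:two} give
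\[
 \langle\phi_u,E_a\phi_{u'}\rangle=\ell_uE_av_{u'} .
\]
Consequently, if a linear combination of the vectors $E_av_u$ with $u$ short vanishes, the same combination of the $E_a\phi_u$ has norm zero. So $\iota(E_av_u)=E_a\phi_u$ defines a linear map from $V$ to the Hilbert space of $R$. It commutes with each $E_a$, sends $v_u$ to $\phi_u$ for short $u$, and satisfies
\begin{equation}
 \langle\phi_u,E_a\iota y\rangle=\ell_uE_ay\qquad(u\text{ short},\ y\in V).
 \label{eq:pairing}
\end{equation}
Summing over $a$ gives the same identity without $E_a$. We show that $\iota$ also intertwines the dynamics.

First, $\iota N_z=0$ on $V$. A nilpotent operator vanishes on $V/F$, so $\iota N_zy$ lies in the span of the short $\phi_u$. For short $u$, the covector $\ell_uN_z$ is either zero or equal to $\ell_{u'}$ for a short $u'$ with $\phi_{u'}=0$. By Eq.~\eqref{eq:pairing}, $\iota N_zy$ is orthogonal to that span, and so it vanishes.

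Second, $\iota$ maps $P_zV$ into the range of $\hat P_z$. This is immediate on $P_zF$, so suppose $F\ne V$. Then $u_d$ ends with a label $a$ and a mode at some $z\ne0$. Remove this last step and expand the remaining vector in the basis. One of the basis paths $u$ that occur has
\[
 x=E_av_u,\qquad y=P_zx\notin F .
\]
It satisfies $|u|+\re z\le c_d$ and is short. By Eq.~\eqref{eq:two}, $2|u|+\re z\le\Theta$, so Eq.~\eqref{eq:modes} gives $\|\hat P_z\iota x\|^2=\ell_uE_ay$.

The projector $P_z$ acts as the identity on the line $V/F$. Hence $x-y$ is a combination of short vectors $v_{u'}$ that end at eigenvalues other than $z$. For these, $\hat P_z\phi_{u'}=0$ and $\langle\phi_{u'},\iota y\rangle=\ell_{u'}y=0$. It follows that
\begin{align*}
 \|\iota y\|^2&=\langle\iota x,\iota y\rangle=\ell_uE_ay\\
 &=\|\hat P_z\iota x\|^2=\|\hat P_z\iota y\|^2 .
\end{align*}
Thus $\iota y=\hat P_z\iota y$. Since $V=F+\mathbb Cy$, the second assertion is proved.

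The two assertions give $\iota e^{-tL}=e^{-tL_R}\iota$ on $V$. Also $\iota\one=\Omega$, and $\langle\Omega,\iota y\rangle=\pi y$ for all $y\in V$. All word probabilities therefore agree, which is Eq.~\eqref{eq:rigid}.

\emph{The undetectable case.---}Suppose $\gamma_*>\Theta$. By Eq.~\eqref{eq:rigid}, there are $R_j\in\R$ with $p_{R_j}\to p_Q$ on every word. For $\theta>0$, put $R_j^\theta=(e^{\theta R_j}-I)/\theta$, which is reversible, and define $Q^\theta$ in the same way.

The observed path of $R_j^\theta$ is the observed skeleton of $R_j$ at spacing $\theta$, advanced by an independent Poisson clock of rate $1/\theta$. On any finite time interval, its law therefore converges in total variation to that of $Q^\theta$ as $j\to\infty$. As $\theta\to0$, the generators $Q^\theta$ converge to $Q$ and have the same stationary law. Their path laws converge in total variation too.

Hence the probability under $Q$ of rejecting by any fixed time is a limit of false-positive probabilities. It is at most $\alpha$, even under continuous monitoring. The test \eqref{eq:test} would contradict this if $\gamma_*$ were finite, so $\gamma_*=\infty$. This is case (A), and the theorem is proved.

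\emph{A binary readout near the bound.---}Partial observation can multiply the exponent by almost the number of states, even for normal networks. Let $n=2m+1$. Label $m+1$ states $+$ and the other $m$ states $-$. Let $\pi$ be uniform on each class, with mass $1/2$ on each, and put $\sigma=E_+-E_-$.

Choose real orthonormal bases $x_0,\dots,x_m$ and $y_0,\dots,y_{m-1}$ for the functions supported on the two classes, with $x_0$ and $y_0$ positive multiples of the indicators. For $j<m$ set
\[
 e_{2j}=\frac{x_j+y_j}{\sqrt2},\qquad e_{2j+1}=\frac{x_j-y_j}{\sqrt2},
\]
and let $e_{2m}=x_m$. Then $e_0=\one$, and $\sigma$ exchanges $e_{2j}$ with $e_{2j+1}$ and fixes $e_{2m}$. Layer $0$ consists of the constants, and layer $j\ge1$ is spanned by $e_{2j-1}$ and $e_{2j}$.

Let $H$ exchange the two basis vectors in each of the layers $1,\dots,m-1$. Let $Ze_{2m-1}=e_{2m}$ and $Ze_{2m}=-e_{2m-1}$. Both operators vanish on the remaining layers. For small $\kappa>0$,
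\begin{equation}
 Q=\Pi-I+\kappa(H+Z)
 \label{eq:example}
\end{equation}
is a normal generator with all rates positive. The nonzero eigenvalues of $L$ are $1\pm\kappa$ on the intermediate layers and $1\pm i\kappa$ on layer $m$. Thus $\gamma_{\rm irr}=1$ and $\Theta=n-1$.

The reflection $e_{2m}\mapsto-e_{2m}$ commutes with $\sigma$, fixes $\one$, and turns $Q$ into $Q^\dagger$. The observed process is therefore symmetric under time reversal, and every antisymmetric score has mean zero.

The irreducible equilibrium model $S=\Pi-I+\kappa H$ differs from $Q$ only on layer $m$. Filters preserve layers, and each $E_\pm$ moves by at most one layer. A term that distinguishes the two models must therefore cross all $m-1$ intermediate layers twice. So the models have the same joint laws for up to $n-2$ snapshots, and $\Gamma(Q,S)\ge1+2(m-1)(1-\kappa)$.

Conversely, only the direct route contributes to the amplitude
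\[
 \pi(\sigma P_{1-\kappa})^{m-1}\sigma P_{1+i\kappa}\,\sigma(P_{1-\kappa}\sigma)^{m-1}\one=\tfrac12\,4^{1-m}.
\]
It is nonzero and contains a nonreal mode. By Eq.~\eqref{eq:modes},
\begin{equation}
 \gamma_*=1+(n-3)(1-\kappa).
 \label{eq:sharp}
\end{equation}
Since $S$ attains this value, Eq.~\eqref{eq:instance} holds. The exponent is $2$ under full observation and almost $2(n-2)$ through the binary readout. As $n\to\infty$ and $\kappa\to0$, the ratio $\gamma_*/\Theta$ tends to $1$. No smaller multiple of the trace can replace $\Theta$ in Eq.~\eqref{eq:ceiling}, and no fixed order of correlation suffices for all networks.

These results concern stationary processes, deterministic labels and passive observation with exact timing. They determine the exponent but not the subexponential factor. The word length $K$ and the threshold on $\tau$ come from compactness, and we give no algorithm for computing $\gamma_*$ in general. At zero tolerance and outside situations (i) and (ii), we have shown only that the limit points of $\tau^{-1}\log N_*$ lie between $2\gamma_1$ and $2\gamma_*$. The dichotomy and Eqs.~\eqref{eq:ceiling}--\eqref{eq:det} have no exceptions.

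For a finite network, then, the readout alone decides whether nonequilibrium can be detected. Time resolution sets the length of the record, at a rate fixed by the best equilibrium imitation of the observed correlations and bounded by the trace of the generator.

\end{document}
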